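# Minimax and adaptive tests of linear hypotheses under unknown heteroscedasticity

Claude

*Autonomous unpublished manuscript*

We test that the center of a random vector lies in a given linear subspace of $\mathbb R^n$ when the errors are symmetric, with unknown and possibly different laws. For every design that withstands the removal of $\lceil\log_2(8/\alpha)\rceil$ observations, we show that the minimax separation rate at level $\alpha$ is, up to constants, the value of an explicit semidefinite program, and that Gaussian errors with unequal variances are least favorable. This number of observations is sharp up to an additive constant. For completely arbitrary designs, we build an adaptive test of nonasymptotic level $\alpha$ that competes with the best Gaussian test based on a random $99\%$ of the sample. No restriction is placed on the number of tested or nuisance parameters.

*AMS subject classifications.* Primary 62G10; secondary 62C20, 62J05.

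*Key words and phrases.* Adaptive test, linear hypothesis, heteroscedasticity, Behrens–Fisher problem, minimax hypothesis testing, subsampling, Wasserstein distance.

## 1. Introduction.

Suppose that one observes

$$Y=f+\varepsilon\in\mathbb R^n \tag{1}$$

and wishes to decide whether $f$ belongs to a given linear space $V$ of dimension $d$. Baraud, Huet and Laurent (2003) treated this problem for i.i.d. Gaussian errors of unknown variance $\sigma^2$. By combining Fisher tests of $V$ against spaces $V+S_m$, they obtained an adaptive test with nonasymptotic guarantees. Other error laws were examined only by simulation.

Their model is rotation invariant, so the difficulty of testing $V$ against $V+S$ depends only on dimensions. With enough residual degrees of freedom, the squared separation rate is $\sigma^2\sqrt D$, where $D=\dim S$ [see also Baraud (2002)]. When the variances may differ, the position of $V$ and $S$ relative to the coordinate axes matters. To our knowledge the minimax rate for a general design has not been determined, even for Gaussian errors. That case is the general form of the Behrens–Fisher problem.

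We find this rate, and we attain it by tests that are valid for all independent symmetric errors, with no moment condition. There are three main conclusions.

1. The rate is the size of the largest Gaussian signal that unequal variances can imitate, modulo $V$, up to a bounded Wasserstein error. Passing from Gaussian errors to all symmetric errors changes only the constant. This holds under a leave-out condition on the design, whose order is sharp (Theorem 2).
2. Without any condition on the design, the upper bound remains true if the rate is computed on a random subsample containing a proportion $1-p$ of the observations, with $p>0$ as small as one likes. One test achieves it over a whole collection of alternatives, at a polylogarithmic price in their weights (Theorem 3).
3. Among designs with the same dimensions, all satisfying the leave-out condition, the squared rate can be of order $\sqrt D$ or of order $D$ (Corollary 1).

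The closest work on many restrictions under heteroscedasticity is that of Anatolyev and Sølvsten (2023), who correct the critical value of the Fisher test by leave-three-out estimators. See also Cattaneo, Jansson and Newey (2018), Kline, Saggio and Sølvsten (2020) and Kolesár, Min, Wang and Zhang (2026). These procedures have an asymptotic level, as does the adaptive test of Horowitz and Spokoiny (2001) for a null of fixed dimension. For fixed $n$, the usual robust tests can have size one [Preinerstorfer and Pötscher (2016)]. Pötscher and Preinerstorfer (2025) give critical values that control their size under Gaussian errors.

Tests with a nonasymptotic level for unknown error laws usually rest on a group invariance. Under symmetry, Durot and Rozenholc (2006) and Rohde (2008) built adaptive tests of a simple null, and Halkiewicz (2026) flips the signs of contrasts that remove fixed effects. For exchangeable errors, Lei and Bickel (2021), Guan (2024) and Wen, Wang and Wang (2025) allow a general $V$. For generic designs their tests need $d<n/2$. None of these works identifies the minimax rate for a given design and many restrictions.

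Our results have two limitations. The constants are far too large for practical calibration, and we report no simulations. Also, we do not show that the price of adaptation in Theorem 3 is the smallest possible.

Section 2 describes the tests, Section 3 gives their power and Section 4 computes some rates. The proofs occupy Sections 5–9.

We use three classes of errors.

- **(Sym)** The law of $\varepsilon$ is invariant under changes of sign of its coordinates.
- **(Gau)** The $\varepsilon_i$ are independent centered Gaussian variables with arbitrary positive variances.
- **(Sub$_\sigma$)** The $\varepsilon_i$ are independent and $\mathbb E e^{u\varepsilon_i}\le e^{\sigma^2u^2/2}$ for all real $u$.

The last class appears only in statements about power, and our tests do not use $\sigma$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\circ$ for the entrywise product and $\Pi_U$ for the orthogonal projector onto a space $U$. For $J\subset\{1,\dots,n\}$, $E_J$ is the space of vectors that are orthogonal to $V$ and vanish outside $J$, and $\Pi_J=\Pi_{E_J}$. We omit $J$ when it is the whole sample. The constants $c$ and $C$ may change from line to line.

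## 2. The testing procedures.

**2.1. Alternatives and detectors.** An *alternative* is a pair $(S,q)$, where $S$ is a linear subspace of $\mathbb R^n$ and $q$ is a quadratic form on $S$ taking at least one positive value. For $r>0$ we set

$$\mathcal F(r)=\{v+g:\ v\in V,\ g\in S,\ q(g)\ge r\}.$$

Fisher's problem corresponds to $S\subset V^\perp$ and $q(g)=\|g\|^2$. The choice $S=V^\perp$ and $q(g)=\|g\|^2-\kappa\|g-\Pi_{S_m}g\|^2$ allows an approximation error. It gives the sets on which Baraud, Huet and Laurent (2003) bound the power of their test.

Let $\Gamma_1\succ0$ and $\Gamma_0\succeq0$ be covariance operators on a Euclidean space. Let $\mathcal W^2(\Gamma_1,\Gamma_0)$ be the minimum of $\mathbb E\|Z_1-Z_0\|^2$ over all couplings of $Z_1\sim\mathcal N(0,\Gamma_1)$ and $Z_0\sim\mathcal N(0,\Gamma_0)$. It equals $\operatorname{tr}\Gamma_1+\operatorname{tr}\Gamma_0-\inf_{T\succ0}\operatorname{tr}(\Gamma_1T^{-1}+\Gamma_0T)$; see Bhatia, Jain and Lim (2019). With $T=I+A$ this reads

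$$\mathcal W^2(\Gamma_1,\Gamma_0)=\sup_{A\succ-I}\big\{\operatorname{tr}(\Gamma_1A(I+A)^{-1})-\operatorname{tr}(\Gamma_0A)\big\}. \tag{2}$$

For a covariance matrix $\Sigma$ with range in $S$, put $q(\Sigma)=\mathbb Eq(g)$, where $g\sim\mathcal N(0,\Sigma)$. For $y>0$ define

$$R_y(J)=\sup\big\{q(\Sigma):\ \mathcal W^2\big(\Pi_J(I+\Sigma)\Pi_J,\ \Pi_J\Lambda\Pi_J\big)\le y\big\}. \tag{3}$$

The supremum is over such $\Sigma$ and over diagonal matrices $\Lambda\succeq0$, and the distance is computed on $E_J$. Taking the cross-covariance of the coupling as an extra variable turns (3) into a semidefinite program.

Let $\mathcal A_J$ be the set of symmetric matrices with range in $E_J$ and nonpositive diagonal entries. For $A\in\mathcal A_J$, the statistic $Y^TAY$ uses only the observations in $J$ and is unchanged when a vector of $V$ is added to $Y$.

**LEMMA 1.** *Let $y>0$ and $\ell\ge1$.*

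(i) *We have $R_y(J)>0$ and $R_{\ell y}(J)\le\ell R_y(J)$.*

(ii) *If $R_y(J)<\infty$, there is $A\in\mathcal A_J$, not depending on $\ell$, such that $\|A\|\le2$ and, for all $g\in S$ with $q(g)\ge2\ell R_y(J)$,*

$$g^TAg-\tfrac14\|Ag\|^2\ge\ell\Psi,\qquad\text{where }\Psi=y+|\operatorname{tr}A|+\tfrac14\|A\|_F^2. \tag{4}$$

(iii) *If $A\in\mathcal A_J$ and $c>0$ satisfy $g^TAg\ge c\,(q(g)+\|Ag\|^2)$ for all $g\in S$, then*

$$cR_y(J)\le|\operatorname{tr}A|+3\|A\|_F\sqrt y+2(\|A\|+1/c)\,y.$$

We call a matrix given by (ii) a *detector* for $(y,J)$. When $R_y(J)=\infty$ the detector is $0$.

**2.2. Description of the tests.** The first test handles one alternative. Let $M=\Pi_{(V+S)^\perp}$, and let $M_{KK}$ be its submatrix indexed by a set $K$. For an integer $t\ge1$ and $\delta\in\,]0,1]$, consider the following condition.

**(H$_{t,\delta}$)** $M_{KK}\succeq\delta I$ whenever $|K|\le t$.

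Equivalently, every vector of $V+S$ keeps a proportion $\delta$ of its squared norm when any $t$ coordinates are removed. Define

$$\Omega=\sum_{k\ge0}2^{-k-1}(M\circ M)^k,\qquad \hat a_i^2=\sum_{l}\Omega_{il}(MY)_l^2 .$$

The rows of $M\circ M$ sum to $M_{ii}\le1$. Hence $\Omega$ has nonnegative entries and row sums at most 1.

**T1.** Let $A$ be a detector for $y=1$ and the whole sample. Reject when

$$Y^TAY>C_0\hat\tau,\qquad\text{where }\hat\tau^2=\sum_{i\ne j}A_{ij}^2\hat a_i^2\hat a_j^2 .$$

The second test handles a finite collection of alternatives $\{(S_m,q_m),\ m\in\mathcal M\}$. Fix $p,\beta\in\,]0,1[$ and positive weights $\alpha_m$ with $\sum_m\alpha_m\le\alpha$. Under $\mathbb P^*$, let $J$ contain each index independently with probability $1-p$, independently of $Y$. Set

$$\theta_m=\exp\big(-C_*p^{-7}\log^3(e/\alpha_m)\big),\qquad y_m=\log\frac{3}{\beta\theta_m}.$$

**T2.** Let $A_{m,J}$ be a detector for $(y_m,J)$ and the $m$th alternative. Reject when, for some $m$,

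$$\pi_m(Y):=\mathbb P^*\big(Y^TA_{m,J}Y\le0\big)<\theta_m .$$

Both tests are scale invariant.

**2.3. Behavior under the null hypothesis.**

**THEOREM 1.** *Let $\alpha\in\,]0,1[$ and $f\in V$.*

(i) *There is $C_0=C_0(\alpha,\delta)$ such that* T1 *rejects with probability at most $\alpha$ in each of two cases: under* (Sym) *and* (H$_{t,\delta}$) *with $t=\lceil\log_2(8/\alpha)\rceil$, and under* (Gau) *and* (H$_{1,\delta}$).

(ii) *There is a universal constant $C_*$ such that, under* (Sym), T2 *rejects with probability at most $\alpha$, whatever $n$, $V$ and the collection.*

**2.4. Connection with earlier methods.** Translation invariant quadratic forms with a constrained diagonal go back to Rao (1970). The use of a saddle point to produce both a test and a lower bound follows Goldenshluger, Juditsky and Nemirovski (2015). Quadratic detectors appear in Juditsky and Nemirovski (2016).

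Requiring agreement among subsamples is an idea of Hartigan (1969). Kuchibhotla, Balakrishnan and Wasserman (2024) use it with disjoint subsamples. For a generic $V$, each subsample must have more than $d$ points, so disjoint ones are unavailable when $d$ is close to $n$. The point of Theorem 1(ii) is that subsamples which overlap almost entirely still suffice. Its proof uses a sequential coupling in the manner of Marton (1996). It also borrows from Russell, Saks and Zuckerman (2002) the idea of adding a few influential coordinates to a random set.

## 3. The power of the tests.

Fix an alternative. Let $\rho^2_{\rm sym}(\alpha,\beta)$ be the infimum of those $r$ for which some test, possibly randomized, has both of the following properties:

- its level is at most $\alpha$ for all $f\in V$ and all errors in (Sym);
- its power is at least $1-\beta$ on $\mathcal F(r)$ when $\varepsilon\sim\mathcal N(0,I)$.

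Define $\rho^2_{\rm gau}(\alpha,\beta)$ likewise with (Gau) in place of (Sym). We write $\rho^2_{\rm gau}(J;\alpha,\beta)$ when the test may use only the observations in $J$.

**THEOREM 2.** *Let $\alpha,\beta>0$. Assume that $\alpha+\beta<1$ if $q$ is nonnegative, and that $120\alpha+2\beta<1$ otherwise. If* (H$_{t,\delta}$) *holds with $t=\lceil\log_2(8/\alpha)\rceil$, then*

$$c(\alpha,\beta)\,R_1\ \le\ \rho^2_{\rm gau}(\alpha,\beta)\ \le\ \rho^2_{\rm sym}(\alpha,\beta)\ \le\ C(\alpha,\beta,\delta)\,R_1. \tag{5}$$

*For every $\sigma>0$ and all errors in* (Sub$_\sigma$), *the test* T1 *has power at least $1-\beta$ on $\mathcal F(C(\alpha,\beta,\delta)\sigma^2R_1)$. The bound $\rho^2_{\rm gau}\le CR_1$ requires only* (H$_{1,\delta}$).

**COMMENTS.** The value of $t$ is sharp up to an additive constant. Take $t\ge1$, $n=t+1$, $V=\{0\}$, $S$ the line of constant vectors and $q(g)=\|g\|^2$. Then (H$_{t,\delta}$) holds with $\delta=1/(t+1)$. Let $X_i$ be independent uniform signs and $\xi_i$ independent standard Gaussian variables. The errors $\varepsilon_i=\mu X_i+\xi_i$ satisfy (Sym). With probability $2^{-t}$ all the signs agree, and the data are then distributed as under $f=\pm(\mu,\dots,\mu)$. Hence $\rho_{\rm sym}=\infty$ when $t<\log_2((1-\beta)/\alpha)$.

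In this example $\rho_{\rm gau}$ is finite. Indeed, under (Gau) the density of $\log|\varepsilon_1/\varepsilon_2|$ is bounded uniformly in the variances, so one may reject when $|Y_1/Y_2|$ is close enough to 1.

For large $\mu$ the same test detects the set $\{-\mu,\mu\}^n$, which no test valid under (Sym) can detect. Thus Gaussian errors are not least favorable for arbitrary sets of alternatives. The quadratic shape of $\mathcal F(r)$ matters.

The lower bound needs no condition on the design.

**PROPOSITION 1.** *For every $V$, every alternative and every $J$,*

$$\rho^2_{\rm gau}(J;\alpha,\beta)\ge R_y(J)/2\qquad\text{if }120\alpha+2\beta<e^{-30y}.$$

*If $q$ is nonnegative and $\alpha+\beta<1$, then $\rho^2_{\rm gau}(J;\alpha,\beta)\ge c(\alpha,\beta)R_1(J)$.*

We now turn to arbitrary designs and collections. The index $m$ refers to the $m$th alternative.

**THEOREM 3.** *There is a universal constant $C$ with the following property. Assume* (Sub$_\sigma$). *Suppose that for some $m\in\mathcal M$ one can write $f=v+g$, with $v\in V$, $g\in S_m$ and*

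$$\mathbb P^*\big(q_m(g)\ge C\sigma^2R_{m,y_m}(J)\big)\ge1-e^{-y_m}. \tag{6}$$

*Then* T2 *rejects with probability at least $1-\beta$. Moreover, for every $J$, with $\eta_m=e^{-30y_m}/123$,*

$$R_{m,y_m}(J)\le\min\Big\{2\rho^2_{{\rm gau},m}(J;\eta_m,\eta_m),\ \ 100\,y_m\,\rho^2_{{\rm gau},m}\big(J;\tfrac1{500},\tfrac18\big)\Big\}. \tag{7}$$

**COMMENT.** Consider a competitor who knows $m$ and $\sigma$, has to control the level only for Gaussian errors, and has lost a random proportion $p$ of the observations. If this competitor can detect a separation $r$ on all but a proportion $e^{-y_m}$ of the subsamples, then T2 detects $Cy_mr$. For a single alternative, $y_m$ depends only on $\alpha$, $\beta$ and $p$. When the design has i.i.d. rows, the competitor simply holds a sample of size about $(1-p)n$ from the same design. The example following Theorem 2 shows that one cannot take $p=0$.

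## 4. Rates of testing.

**4.1. Fisher's problem.** Here $S\subset V^\perp$ has dimension $D\ge1$ and $q(g)=\|g\|^2$.

**COROLLARY 1.**

(i) *Under* (H$_{1,\delta}$), $\sqrt D\le R_1\le CD/\delta^2$.

(ii) *If $M\circ M\succeq\lambda_0I$ with $\lambda_0>0$, then $R_1\le C\sqrt D/\lambda_0$. One can take $\lambda_0=(1-h)(1-2h)$ when all the leverages $1-M_{ii}$ are at most $h<1/2$.*

(iii) *Let $\alpha+\beta<1$ and $\gamma<1$. If $V+S$ is spanned by at most $\gamma n$ independent standard Gaussian vectors, then $\rho^2_{\rm sym}(\alpha,\beta)$ is of order $\sqrt D$ with probability tending to 1 as $n\to\infty$.*

(iv) *For every $t$ and all large $D$, there is a design with $n=4D$ and $d=2D$ that satisfies* (H$_{t,1/5}$) *and has $R_1\ge D$.*

**COMMENTS.** In (iii), the rate of the Fisher test is kept under the whole class (Sym). In (iv), the Fisher test detects $\|g\|^2$ of order $\sqrt n$ when the variances are equal, but every test valid under (Gau) needs $\|g\|^2$ of order $n$. The rate is therefore not determined by dimensions and leave-out conditions.

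There is no conflict with Anatolyev and Sølvsten (2023). The variance of their statistic involves the component of $f$ in $V$, whereas our bounds are uniform in that component. The role of the leverage $1/2$ in inverting $M\circ M$ is classical [Horn, Horn and Duncan (1975)].

**4.2. Functional regression with many covariates.** Let

$$Y_i=z_i^T\vartheta+F(i/n)+\varepsilon_i,\qquad\vartheta\in\mathbb R^d,\quad d\le\gamma n,\quad\gamma\in\,]0,1[,$$

and let $V$ be the column space of the matrix $Z$ with rows $z_i^T$. We work conditionally on $Z$.

Let $\mathcal M$ be the set of powers of 2 between 1 and $n/\log^2n$. For $k\in\mathcal M$, let $P_k$ be the projector onto the vectors that are constant on each cell $\{i:(j-1)/k<i/n\le j/k\}$. We apply T2 with $p=(1-\gamma)/4$, $\alpha_k=\alpha/|\mathcal M|$, $S_k=\mathbb R^n$ and

$$q_k(g)=\|P_kg\|^2-\kappa\|g-P_kg\|^2 .$$

**COROLLARY 2.** *This test has level at most $\alpha$ under* (Sym) *for every $Z$. There are $\kappa=\kappa(\gamma)$ and $C=C(\alpha,\beta,\gamma)$ such that, if $Z$ has i.i.d. standard Gaussian entries, the following holds on an event of probability tending to 1. Let $s\in\,]1/4,1]$ and $H,\sigma>0$, and let $n\ge n_0(s,H/\sigma,\alpha,\beta,\gamma)$. Under* (Sub$_\sigma$), *the power is at least $1-\beta$ for all $\vartheta$ and all $F$ such that $|F(x)-F(x')|\le H|x-x'|^s$ on $[0,1]$ and*

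$$\frac1n\sum_{i=1}^nF^2(i/n)\ge CH^{2/(1+4s)}\Big(\frac{\sigma^2(\log\log n)^{3/2}}{n}\Big)^{4s/(1+4s)}.$$

**COMMENT.** With i.i.d. Gaussian errors and no covariates, Baraud, Huet and Laurent (2003) obtained this rate with the exponent $1/2$ in place of $3/2$, in line with Spokoiny (1996). Thus unknown symmetric laws, unequal variances and any proportion $\gamma<1$ of such covariates together cost at most a power of $\log\log n$.

## 5. Proof of Theorem 1.

Under (Sym), $\varepsilon$ has the law of $(a_iX_i)_i$, where $a_i=|\varepsilon_i|$ and $X$ is an independent uniform point of $\{-1,1\}^n$. We condition on the $a_i$. For $f\in V$ and $A\in\mathcal A_J$,

$$Y^TAY=\varepsilon^TA\varepsilon\le\sum_{i\ne j}A_{ij}a_ia_jX_iX_j. \tag{8}$$

We use two lemmas, proved in Section 9.

**LEMMA 2.** *Under* (H$_{t,\delta}$), *there is $c_1=c_1(t,\delta)>0$ such that $\mathbb P(\hat a_i^2<c_1a_i^2)\le2^{-t}$ for all $i$, all $f\in V$ and all $a_1,\dots,a_n$.*

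**LEMMA 3.** *For each $J$, let $B_J$ be a symmetric matrix supported on $J\times J$ with zero diagonal. Let $X$ be uniform on $\{-1,1\}^n$ and let $J\sim\mathbb P^*$ be independent of $X$. If $x\ge1$ and $\mathbb P(X\in\mathcal B)\ge e^{-x}$, then*

$$\mathbb P(X\in\mathcal B,\ X^TB_JX\le0)\ge\exp(-C_*p^{-7}x^3),$$

*where $C_*$ is universal.*

**5.1. Proof of (i).** Let $\tau^2=\sum_{i\ne j}A_{ij}^2a_i^2a_j^2$. If $\tau=0$, the test does not reject, by (8). Assume $\tau>0$. Call $i$ bad if $\hat a_i^2<c_1a_i^2$. By Lemma 2 this has probability at most $\alpha/8$.

The part of $\tau^2$ due to pairs containing a bad index has expectation at most $\alpha\tau^2/4$. With probability at least $1-\alpha/2$ it is at most $\tau^2/2$, and then $\hat\tau^2\ge c_1^2\tau^2/2$. The right-hand side of (8) is centered with variance $2\tau^2$. By Chebyshev's inequality, the probability of rejection is at most $\alpha/2+4/(C_0c_1)^2$. It suffices to take $C_0\ge\sqrt{8/\alpha}/c_1$.

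Under (Gau), let $a_i$ be the standard deviation of $\varepsilon_i$ and let $X$ be standard Gaussian. We have $\hat a_i^2\ge(M\varepsilon)_i^2/2$, and $(M\varepsilon)_i$ is Gaussian with variance at least $\delta^2a_i^2$. Thus $i$ is bad with probability at most $\sqrt{2c_1}/\delta$, which is at most $\alpha/8$ for small $c_1$. The rest of the argument is unchanged.

**5.2. Proof of (ii).** Fix $m$ and put $x=\log(e/\alpha_m)$. Let $\mathcal B$ be the set of sign vectors for which $\pi_m(Y)<\theta_m$. Write the right-hand side of (8), for $A=A_{m,J}$, as $X^TB_JX$. Then

$$\mathbb P(X\in\mathcal B,\ X^TB_JX\le0)\le\mathbb E\big[\mathbf 1_{\mathcal B}(X)\,\pi_m(Y)\big]<\theta_m .$$

By Lemma 3, $\mathbb P(X\in\mathcal B)<e^{-x}\le\alpha_m$. We conclude by summing over $m$.

## 6. Proof of Theorems 2 and 3.

By scale invariance we take $\sigma=1$. Let $A$ be a detector for $(y,J)$, and let $f=v+g$ with $q(g)\ge2\ell R_y(J)$. Then

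$$Y^TAY=g^TAg+2\langle Ag,\varepsilon\rangle+\varepsilon^TA\varepsilon .$$

Fix $z\ge1$. With probability at least $1-e^{-z}$,

$$2\langle Ag,\varepsilon\rangle\ge-2\sqrt{2z}\,\|Ag\|\ge-\tfrac14\|Ag\|^2-8z .$$

Since $A_{ii}\le0$ and $\mathbb E\varepsilon_i^2\le1$, we have $\mathbb E\,\varepsilon^TA\varepsilon\ge\operatorname{tr}A$. The Hanson–Wright inequality [Rudelson and Vershynin (2013)] gives, with probability at least $1-e^{-z}$,

$$\varepsilon^TA\varepsilon\ge\operatorname{tr}A-C(\|A\|_F\sqrt z+\|A\|z)\ge-\Psi-C'z .$$

Combining these bounds with (4), we obtain a universal $C_1$ such that

$$\mathbb P\big(Y^TAY\ge(\ell-1)\Psi-C_1z\big)\ge1-2e^{-z}. \tag{9}$$

**6.1. Proof of Theorem 2.** Since $f\in V+S$, we have $MY=M\varepsilon$. Each $(M\varepsilon)_l$ is sub-Gaussian with parameter at most 1, so its fourth moment is at most 16. By Jensen's inequality, $\mathbb E\hat a_i^4\le16$. Hence $\mathbb E\hat\tau^2\le16\|A\|_F^2$.

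For $y=1$ we have $\Psi\ge\max(1,\|A\|_F)$. Therefore $\hat\tau\le4\sqrt{2/\beta}\,\Psi$ with probability at least $1-\beta/2$. Apply (9) with

$$z=\log(4/\beta),\qquad\ell=2+C_1z+4C_0\sqrt{2/\beta}.$$

It follows that T1 rejects with probability at least $1-\beta$. Together with Theorem 1(i), this gives the upper bounds. The middle inequality of (5) holds because (Gau) implies (Sym). The lower bound follows from Proposition 1 and Lemma 1(i).

**6.2. Proof of Theorem 3.** Take $\ell=C_1+2$, $C=2\ell$ and $z=y_m$. Since $\Psi\ge y_m$, inequality (9) gives $\mathbb P(Y^TA_{m,J}Y\le0)\le2e^{-y_m}$ for every $J$ in the event of (6). Hence $\mathbb E\pi_m(Y)\le3e^{-y_m}=\beta\theta_m$, and Markov's inequality gives the power.

The first bound in (7) is Proposition 1. For the second, use $R_y(J)\le50yR_{1/50}(J)$ and apply Proposition 1 with $120/500+2/8<e^{-30/50}$.

## 7. Proof of Proposition 1.

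Let $\phi$ be a test based on $(Y_i)_{i\in J}$ with level $\alpha$ under (Gau) and power $1-\beta$ on $\mathcal F(r)$. We restrict all vectors to $J$, so that $\mathbb R^J=V_J\oplus E_J$, where $V_J$ is the restriction of $V$.

Let $\xi_0$ be standard Gaussian on $V_J$ and put $\psi_\nu(w)=\mathbb E\phi(w+\nu\xi_0)$. This test satisfies the same error bounds as $\phi$. For fixed $v\in V_J$, the total variation distance between $\nu\xi_0$ and $v+\nu\xi_0$ tends to 0 as $\nu\to\infty$. Consequently $\mathbb E\psi_\nu(Z)-\mathbb E\psi_\nu(\Pi_JZ)\to0$ for every random vector $Z$.

Let $(\Sigma,\Lambda)$ be feasible in (3). There are independent vectors $g\sim\mathcal N(0,\Sigma)$ and $\xi\sim\mathcal N(0,I)$, and a vector $Z_0\sim\mathcal N(0,\Pi_J\Lambda\Pi_J)$ on the same probability space, such that $\Delta=\Pi_J(g+\xi)-Z_0$ satisfies $\mathbb E\|\Delta\|^2\le y$. With a further independent $\xi'\sim\mathcal N(0,I)$, set

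$$Y_1=\Pi_J(g+\xi+\xi')/\sqrt2,\qquad Y_0=(Z_0+\Pi_J\xi')/\sqrt2 .$$

Then $Y_1$ is the projection of an observation with signal $g/\sqrt2$ and standard Gaussian errors. The vector $Y_0$ has the law of the projection of a null observation with diagonal covariance $(\Lambda+I)/2$. Given $(g,\xi,Z_0)$, the Kullback–Leibler divergence between their laws is $\|\Delta\|^2/2$.

Suppose that $q(\Sigma)\ge2r$. The variable $Q=q(g)-q(\Sigma)$ is a nonzero weighted sum of independent centered $\chi^2_1$ variables, so $\mathbb EQ^4\le15(\mathbb EQ^2)^2$. By the Cauchy–Schwarz and Hölder inequalities,

$$\mathbb P(Q>0)\ge\frac{(\mathbb E|Q|)^2}{4\,\mathbb EQ^2}\ge\frac{(\mathbb EQ^2)^2}{4\,\mathbb EQ^4}\ge\frac1{60}.$$

Condition on $\{Q>0\}$, an event that depends only on $g$. The conditional expectation of $1-\psi_\nu(Y_1)$ is at most $\beta+o(1)$, and that of $\psi_\nu(Y_0)$ is at most $60\alpha+o(1)$. By convexity, the divergence between the conditional laws of $Y_1$ and $Y_0$ is at most $30y$.

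For two laws at divergence $\mathcal K$, the errors of any test sum to at least $e^{-\mathcal K}/2$ [Tsybakov (2009), Lemma 2.6]. Hence $60\alpha+\beta\ge e^{-30y}/2$. Under the assumption of the proposition, every feasible $\Sigma$ therefore has $q(\Sigma)<2r$. This proves the first claim.

Now let $q$ be nonnegative and suppose that $\eta\,q(\Sigma)\ge2r$ for some $\eta>0$. For $u>0$ we have $\mathbb E\exp(-u\,q(g)/q(\Sigma))\le(1+2u)^{-1/2}$. Taking $u=1/(2\eta)$ gives $\mathbb P(q(g)<2r)\le\sqrt{e\eta}$. By Pinsker's inequality, the total variation distance between $Y_1$ and $Y_0$ is at most $\sqrt y/2$. Thus

$$1-\beta-\sqrt{e\eta}\le\alpha+\sqrt y/2 .$$

This is false when $\eta$ and $y\le1$ are small enough in terms of $1-\alpha-\beta$. For such values, $2r\ge\eta R_y(J)\ge\eta yR_1(J)$.

## 8. Proof of Corollaries 1 and 2.

We need the following facts, proved in Section 9.

**LEMMA 4.** *Let $M$ be the projector onto a uniformly distributed $N$-dimensional subspace of $\mathbb R^r$, with $N\ge\delta_0r$.*

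(i) *Let $U$ be a fixed subspace of dimension $k$. With probability at least $1-r^{-4}$, all unit vectors $w,w'\in U$ satisfy*

$$\big|w^TMw'-(N/r)\langle w,w'\rangle\big|\le C\sqrt{(k+\log r)/r}.$$

(ii) *With probability at least $1-C(\delta_0)/r$, we have $M\circ M\succeq c(\delta_0)I$.*

**8.1. Proof of Corollary 1.** For $\Sigma=\Pi_S/\sqrt D$ and $\Lambda=I$, the squared distance in (3) is $D(\sqrt{1+D^{-1/2}}-1)^2\le1$. Hence $R_1\ge\sqrt D$.

For the upper bounds take $A=\Pi_S-M\operatorname{diag}(\lambda)M$, with $\lambda\in\mathbb R^n$. Since $Ag=g$ on $S$, Lemma 1(iii) applies with $c=1/2$ as soon as the diagonal of $A$ is nonpositive. That diagonal is $b-(M\circ M)\lambda$, where $b_i=(\Pi_S)_{ii}$. Note that $\sum_ib_i=D$ and $\|b\|\le\sqrt D$.

For (i), take $\lambda=b/\delta^2$. The diagonal is nonpositive, $|\operatorname{tr}A|\le D/\delta^2$ and $\|A\|_F\le2\sqrt D/\delta^2$.

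For (ii), take $\lambda=(M\circ M)^{-1}b$. The diagonal vanishes and $\|A\|_F\le2\sqrt D/\lambda_0$. The statement on leverages follows from Gershgorin's theorem, because $M_{ii}^2-\sum_{j\ne i}M_{ij}^2=M_{ii}(2M_{ii}-1)$.

For (iii), apply Lemma 4(i) to all coordinate planes. For fixed $t$, this gives (H$_{t,(1-\gamma)/2}$) with probability tending to 1. We conclude by Lemma 4(ii), parts (i) and (ii), and Theorem 2.

For (iv), let $U$ be a uniform $D$-dimensional subspace of $\mathbb R^{2D}$, and let $O$ be an independent Haar orthogonal matrix of order $2D$. In $\mathbb R^{2D}\times\mathbb R^{2D}$ put

$$S=\{(g,0):g\in U^\perp\},\qquad S'=\{(u,Ou):u\in U\},\qquad V=(S\oplus S')^\perp .$$

Then $M=\Pi_{S'}$. Its entries are the numbers $w^T\Pi_Uw'/2$, where $w$ and $w'$ run over the canonical vectors $e_i$ and the vectors $O^Te_i$. We have $\max_{i,j}|O_{ij}|\to0$ in probability. By Lemma 4(i), applied given $O$, the largest absolute entry of $M-I/4$ also tends to 0 in probability. So (H$_{t,1/5}$) holds for some realization when $D$ is large.

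Let $\Lambda=\operatorname{diag}(2I,0)$. For $w=(g+u,Ou)\in V^\perp$,

$$w^T\Lambda w=2\|g\|^2+2\|u\|^2=w^T(I+\Pi_S)w .$$

Thus $\Sigma=\Pi_S$ gives distance zero in (3), and $R_1\ge D$.

**8.2. Proof of Corollary 2.** The level is given by Theorem 1. All the $y_k$ equal a common value $y$ of order $(\log\log n)^3$. In this proof we write $M=\Pi_J$.

Outside an event of probability $O(n^{-2})$, the set $J$ contains at least half of every cell and $|J|-d\ge(1-\gamma)n/2$. Given such a $J$, the space $E_J$ is uniformly distributed in $\mathbb R^J$. Apply Lemma 4(ii). Apply also Lemma 4(i) to the coordinate planes, and to the spaces spanned by one $e_i$ and the restriction to $J$ of the range of one $P_k$.

With probability $1-O(1/n)$ over $(Z,J)$, we obtain, uniformly in $k\in\mathcal M$,

$$M\circ M\succeq cI\ \text{ on }\mathbb R^J,\qquad\max_{i\ne j}M_{ij}^2\le\frac{C\log n}{n},$$

$$P_kMP_k\succeq c_2P_k,\qquad\max_i\|P_kMe_i\|=o(1),$$

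where the constants depend only on $\gamma$. Since $e^y/n\to0$, Markov's inequality shows that, with probability tending to 1 over $Z$, these properties have $\mathbb P^*$-probability at least $1-e^{-y}$.

Assume that they hold. Let $b_i=\|P_kMe_i\|^2$, so that $\|b\|\le\sqrt k$, and solve $(M\circ M)\lambda=b$ in $\mathbb R^J$. Then $\|\lambda\|\le C\sqrt k$ and, for $i\in J$,

$$M_{ii}^2|\lambda_i|\le b_i+\Big(\sum_{j\ne i}M_{ij}^4\Big)^{1/2}\|\lambda\|\le o(1)+C\sqrt{\frac{k\log n}{n}}=o(1).$$

The matrix $A=MP_kM-M\operatorname{diag}(\lambda)M$ has range in $E_J$ and zero diagonal. For large $n$ it satisfies $\|A\|\le2$ and $\|A\|_F\le C\sqrt k$.

Write $g=g_1+g_2$ with $g_1=P_kg$. Then $\|P_kMg\|\ge c_2\|g_1\|-\|g_2\|$, so for large $n$,

$$g^TAg\ge\tfrac12c_2^2\|g_1\|^2-\|g_2\|^2-o(1)\|g\|^2\ge\tfrac14c_2^2\|g_1\|^2-2\|g_2\|^2 .$$

Take $c=c_2^2/20$ and $\kappa=4+2/c$. As $\|Ag\|^2\le4\|g\|^2$, the last expression is at least $c(q_k(g)+\|Ag\|^2)$. Lemma 1(iii) now gives

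$$R_{k,y}(J)\le C(\sqrt{ky}+y).$$

For $g=(F(i/n))_i$ we have $q_k(g)\ge\|g\|^2-(1+\kappa)nH^2k^{-2s}$. By Theorem 3, it suffices that, for some $k\in\mathcal M$,

$$\|g\|^2/n\ge C\big(H^2k^{-2s}+\sigma^2(\sqrt{ky}+y)/n\big).$$

Choose a power of 2 within a factor 2 of $(nH^2/(\sigma^2\sqrt y))^{2/(1+4s)}$. Since $s>1/4$, it lies between $y$ and $n/\log^2n$ for large $n$. This value of $k$ gives the result.

## 9. Proof of the lemmas.

**9.1. Proof of Lemma 1.** (i) If $q(g)>0$, the pair $(\eta gg^T,I)$ is feasible for small $\eta>0$. By (2), the squared distance in (3) is convex in $(\Sigma,\Lambda)$, and it vanishes at $(0,I)$. If $(\Sigma,\Lambda)$ is feasible for $\ell y$, then $(\Sigma/\ell,\ \Lambda/\ell+(1-1/\ell)I)$ is therefore feasible for $y$.

(ii) For symmetric $A$ with range in $E_J$ and $\|A\|\le2$, set

$$\Phi(A;\Sigma,\Lambda)=\operatorname{tr}\big((I+\Sigma)(A-A^2/4)\big)-\operatorname{tr}(\Lambda A).$$

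If $u>-1$ and $u'=\min(u,2)$, then $u'\le u$ and $u/(1+u)\le u'-u'^2/4$. Truncating the eigenvalues of $A$ in (2) at 2 thus shows that $\max_A\Phi(A;\Sigma,\Lambda)$ is at least the squared distance in (3).

Consequently $\max_A\Phi\ge y$ on the nonempty convex set of pairs with $q(\Sigma)\ge2R_y(J)$. The function $\Phi$ is affine in $(\Sigma,\Lambda)$. It is concave and continuous in $A$, which ranges over a compact convex set. By Sion's minimax theorem, a single $A$ satisfies $\Phi\ge y$ for all these pairs.

Letting $\Lambda_{ii}\to\infty$ shows that $A_{ii}\le0$. Taking $\Lambda=0$ and $\Sigma=gg^T/\ell$ gives (4).

(iii) The matrix $A$ is nonzero because $q$ takes a positive value. Let

$$\tau=\min\{c/2,\ 1/(2\|A\|),\ \sqrt y/\|A\|_F\}.$$

Insert $\tau A$ in (2), and use $u/(1+u)\ge u-2u^2$ for $u\ge-1/2$ together with $\operatorname{tr}(\Lambda A)\le0$. For a feasible pair and $g\sim\mathcal N(0,\Sigma)$,

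$$\begin{aligned}y&\ge\tau\,\mathbb E\,g^TAg-2\tau^2\,\mathbb E\|Ag\|^2-\tau|\operatorname{tr}A|-2\tau^2\|A\|_F^2\\&\ge\tau c\,q(\Sigma)-\tau|\operatorname{tr}A|-2\tau^2\|A\|_F^2 .\end{aligned}$$

Dividing by $\tau$ gives the claim.

**9.2. Proof of Lemma 2.** Fix $i$ with $a_i>0$, the other case being trivial, and let $\omega_l=\Omega_{il}$. Then $\omega_i\ge1/2$. Since $\Omega(M\circ M)=2\Omega-I$, we have $\sum_l\omega_lM_{lj}^2\le2\omega_j$. In particular, the errors $\varepsilon_j$ with $\omega_j=0$ do not enter $\hat a_i$. For the other indices put

$$z_j=\big(\sqrt{\omega_l/\omega_j}\,M_{lj}\big)_l,\qquad b_j=\sqrt{\omega_j}\,a_j .$$

Then $\|z_j\|^2\le2$ and $\hat a_i=\|\sum_jb_jX_jz_j\|$.

If $|K|\le t$, the $K\times K$ block of the matrix with columns $z_j$ is similar to $M_{KK}$. Its determinant is thus at least $\delta^t$, and its norm is at most $\sqrt{2t}$. Hence, with $\lambda=\delta^t(2t)^{-t/2}$,

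$$\Big\|\sum_{j\in K}u_jz_j\Big\|\ge\lambda\|u\|\qquad\text{for all }u\in\mathbb R^K. \tag{10}$$

By homogeneity, assume $\max_jb_j=1$, so that $a_i^2\le2$. Let $\tau_0^2=2^{-t-3}\lambda^2$ and $\eta^2=\tau_0^2/(2L)$, where the integer $L=L(t)$ is chosen below. It suffices to prove that $\mathbb P(\hat a_i<\lambda\eta/2)\le2^{-t}$.

We separate large and small coefficients, as in critical index arguments [Servedio (2007)]. Let $K_1=\{j:b_j\ge\eta\}$ and $\tau_1^2=\sum_{j\notin K_1}b_j^2$.

*Case 1: $|K_1|\ge t$.* Select $t$ indices in $K_1$ and fix all the other signs. By (10), the $2^t$ possible sums are at mutual distance at least $2\lambda\eta$. At most one of them has norm below $\lambda\eta$.

*Case 2: $|K_1|<t$ and $\tau_1\le\tau_0$.* By (10), the sum over $K_1$ has norm at least $\lambda$. The norm of the remaining sum exceeds $\lambda/2$ with probability at most $8\tau_0^2/\lambda^2=2^{-t}$.

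*Case 3: $\tau_1>\tau_0$.* Outside $K_1$ we can form $L$ disjoint groups, each with $\eta^2\le\sum b_j^2<2\eta^2$. The corresponding partial sums $Z_1,\dots,Z_L$ are independent and symmetric. They satisfy $\mathbb E\|Z_k\|^2\ge\lambda^2\eta^2$ and $\mathbb E\|Z_k\|^4\le3(\mathbb E\|Z_k\|^2)^2$. By the Paley–Zygmund inequality, $\mathbb P(\|Z_k\|\ge\lambda\eta/2)\ge3/16$. Let $N$ count the groups for which this event occurs.

Kleitman (1970) proved that, among the $2^N$ signed sums of $N$ vectors of norm at least 1, at most $\binom N{\lfloor N/2\rfloor}$ lie in a given open ball of radius 1. Multiply the $Z_k$ by new independent signs, which does not change the law of the sum, and condition on everything else. This gives

$$\mathbb P(\hat a_i<\lambda\eta/2)\le\mathbb E\min(1,N^{-1/2}).$$

Since $N$ stochastically dominates a binomial variable with parameters $L$ and $3/16$, the right-hand side is at most $2^{-t}$ for $L=L(t)$ large enough.

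**9.3. Proof of Lemma 3.** Define $u\in\,]0,1[$ by $(1-u)^2=1-p$, so that $u\ge p/2$. A *$u$-random set* contains each index independently with probability $u$. We build a law $\mathbb Q$ for $(X,J)$ that gives the event of the lemma a probability bounded below, and whose divergence from $\mathbb P$ is at most $Cp^{-7}x^3$. Expectations below are under $\mathbb Q$.

*Step 1. The coupling.* Let $\nu$ be the uniform law on $\mathcal B$. Let $\mu_i=\mu_i(X_1,\dots,X_{i-1})$ be the conditional mean under $\nu$ of the $i$th sign given the preceding ones. The divergence of a sign with mean $\mu$ from a uniform sign lies between $\mu^2/2$ and $\mu^2$. The divergence of $\nu$ from the uniform law is at most $x$, so the chain rule gives

$$\sum_i\mathbb E_\nu\mu_i^2\le2x .$$

Draw independently a uniform point $X'\in\{-1,1\}^n$ and a $u$-random set $I_1$. Construct $X_1,\dots,X_n$ in turn, together with a set $K$, as follows.

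- If $|\mu_i|\le u$ and $i\notin I_1$, set $X_i=X_i'$.
- If $|\mu_i|\le u$ and $i\in I_1$, draw a new sign $X_i$ with mean $\mu_i/u$.
- If $|\mu_i|>u$, draw a new sign $X_i$ with mean $\mu_i$, and put $i$ in $K$.

Given the variables with index less than $i$, the sign $X_i$ has mean $\mu_i$. Hence $X\sim\nu$. The vectors $X$ and $X'$ agree outside $I_1\cup K$, and $\mathbb E|K|\le2x/u^2$.

In the chain rule for the divergence of $(X,I_1)$ from the law of $(X',I_1)$, the $i$th term is at most $\mathbb E\mu_i^2/u$. This divergence is therefore at most $2x/u$.

*Step 2. Removal of the influential indices.* Set

$$c_0=\frac1{1296},\qquad\eta=\frac{c_0}{1200},\qquad T=\frac{8x}{c_0u^2},\qquad\zeta=\frac{\eta^4}{T^2}.$$

Let $K_0=\{i:\mathbb Q(i\in K\mid I_1)>\zeta\}$. This set is a function of $I_1$, and $\mathbb E|K_0|\le\mathbb E|K|/\zeta$. Draw a further independent $u$-random set $I_2$, and let $J$ be the complement of $I_1\cup I_2\cup K_0$.

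Given $(X,I_1)$, the divergence of $I_2\cup K_0$ from a $u$-random set is $|K_0|\log(1/u)$. The complement of the union of two independent $u$-random sets has law $\mathbb P^*$. By the chain rule and data processing, the divergence $\mathcal K$ of the law of $(X,J)$ from $\mathbb P$ satisfies

$$\mathcal K\le\frac{2x}u+\frac{2x}{u^2\zeta}\log\frac1u\le Cp^{-7}x^3 . \tag{11}$$

*Step 3. The quadratic form.* Condition on $(I_1,I_2)$. Then $J$ is fixed, $X'$ is still uniform, and each $i\in J$ belongs to $K$ with probability at most $\zeta$. If $B_J=0$, then $X^TB_JX\le0$ trivially. Otherwise let $B=B_J/\|B_J\|_F$ and $Z=X'^TBX'$.

We have $\mathbb EZ=0$ and $\mathbb EZ^2=2$. Bonami's inequality for polynomials of degree 2 gives $\mathbb EZ^4\le81(\mathbb EZ^2)^2$ [O'Donnell (2014), Chapter 9]. By Hölder's inequality, $\mathbb EZ_-=\mathbb E|Z|/2\ge\sqrt2/18$. The Paley–Zygmund inequality for $Z_-$ then shows that $Z\le-1/30$ with conditional probability at least $c_0$.

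On $J$, the vector $X-X'$ is supported on $K$ and has entries in $\{0,\pm2\}$. Hence, if $|K|\le T$,

$$|X^TBX-Z|\le4\sqrt T\Big(\sum_{i\in K}(BX')_i^2\Big)^{1/2}+4T\Big(\sum_{i\in K}\sum_jB_{ij}^2\Big)^{1/2}.$$

The rows of $B$ outside $J$ vanish. For $i\in J$, the Cauchy–Schwarz inequality and the bound $\mathbb E(BX')_i^4\le3(\sum_jB_{ij}^2)^2$ give

$$\mathbb E\big[\mathbf 1_{i\in K}(BX')_i^2\mid I_1,I_2\big]\le\sqrt{3\zeta}\,\sum_jB_{ij}^2 .$$

It follows that

$$\mathbb E\big[\,|X^TBX-Z|\,\mathbf 1_{|K|\le T}\mid I_1,I_2\big]\le4\sqrt T(3\zeta)^{1/4}+4T\sqrt\zeta\le10\eta .$$

By Markov's inequality, the event $\{|K|\le T,\ |X^TBX-Z|>1/30\}$ has conditional probability at most $300\eta=c_0/4$.

*Step 4. Conclusion.* Let $\mathcal E=\{X\in\mathcal B,\ X^TB_JX\le0\}$. Under $\mathbb Q$ we have $X\in\mathcal B$ almost surely, and $\mathbb Q(|K|>T)\le c_0/4$. Integrating the bounds of Step 3 gives $\mathbb Q(\mathcal E)\ge c_0/2$. By data processing,

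$$\mathbb Q(\mathcal E)\log\frac1{\mathbb P(\mathcal E)}\le\mathcal K+\log2 .$$

Together with (11), this proves the lemma.

**9.4. Proof of Lemma 4.** We use standard concentration bounds for the sphere and for Gaussian matrices [Vershynin (2018), Chapters 3–5].

(i) For a fixed unit vector $w$, the variable $w^TMw$ has mean $N/r$ and is distributed as a 2-Lipschitz function of a uniform point of the sphere. Hence $\mathbb P(|w^TMw-N/r|>x)\le2e^{-crx^2}$. A union bound over a $1/4$-net of the unit sphere of $U$, with at most $9^k$ points, bounds the operator norm of $\Pi_U(M-(N/r)I)\Pi_U$ as claimed.

(ii) We may assume that $r$ is large. Write $M=G(G^TG)^{-1}G^T$, where $G$ is an $r\times N$ standard Gaussian matrix with rows $G_i$. Outside an event of exponentially small probability, $\|G\|^2\le9r$ and $\min_i\|G_i\|^2\ge N/2$.

Since $M\succeq GG^T/\|G\|^2$, Schur's product theorem gives $M\circ M\succeq(GG^T\circ GG^T)/\|G\|^4$. With $u_i=G_i/\|G_i\|$, it therefore suffices to bound from below the matrix

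$$\big(\langle u_i,u_j\rangle^2\big)_{i,j}=N^{-1}\mathbf 1\mathbf 1^T+(1-N^{-1})I+\Xi .$$

Here $\Xi$ has zero diagonal, and $\Xi_{ij}=\langle\varphi_i,\varphi_j\rangle$ for $i\ne j$, with $\varphi_i=u_iu_i^T-I/N$.

The $\varphi_i$ are independent and have Frobenius norm at most 1. They are centered, and their covariance is a multiple of the identity on the space of traceless symmetric matrices, whose dimension is $h=N(N+1)/2-1$.

In the expansion of $\mathbb E\operatorname{tr}\Xi^4$, a term with four distinct indices is thus at most $h^{-3}$. There are at most $2r^3$ other nonzero terms, each at most $\mathbb E\,\Xi_{12}^4\le CN^{-4}$. Hence $\mathbb E\operatorname{tr}\Xi^4\le C(\delta_0)/r$. By Markov's inequality, $\|\Xi\|\le1/4$ with probability at least $1-C(\delta_0)/r$, which proves (ii).
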